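\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,cite,enumitem}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\spr}[1]{\left\langle #1\right\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lt}{{\ell^2}}
\newcommand{\lo}{{\ell^1}}
\newcommand{\yd}{y^\delta}
\newcommand{\xD}{x^\dagger}
\newcommand{\uD}{u^\dagger}
\newcommand{\J}{\mathcal{J}_{\alpha,\delta}^\eps}
\newcommand{\T}{\mathcal{T}_{\alpha,\delta}^\eps}

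\title{A sharp convergence criterion for Tikhonov regularization with exact or smoothed $\ell^1$-penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which a-priori parameter choices make $\lo$-regularization of linear inverse problems convergent. We treat both the usual Tikhonov functional and the twice differentiable transformed functional of Hinterer, Hubmer, and Ramlau. For the latter, convergence was known if the regularization parameter $\alpha$, the smoothing parameter $\eps$, and the quotients $\delta^2/\alpha$ and $\eps^2/\alpha$ vanish with the noise level $\delta$. We replace both quotient conditions by a condition on an explicit number $\kappa$, which does not depend on the solution. For every bounded operator, the method converges for all solutions if $\kappa<1$ and for none if $\kappa>1$. For $\kappa=1$, convergence can depend on the solution. In particular, $\eps^2/\alpha\to0$ is never needed, and $\delta^2/\alpha$ may even tend to infinity. The convergence result also covers approximately stationary points. Finally, we show that $\eps^2=O(\alpha)$ preserves the rates given by variational source conditions, and that this coupling is sharp.
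\end{abstract}

\section{Introduction}

This paper is concerned with the stable solution of equations
\begin{equation}\label{eq}
Au=y\,,
\end{equation}
in which $A:\lt\to\lt$ is a bounded linear operator on the real sequence space $\lt$, and $y$ is known only through data $\yd$ with $\norm{y-\yd}_2\le\delta$. If the solution is sparse or nearly so, as is often the case for wavelet coefficients in tomography, one commonly minimizes
\begin{equation}\label{tik}
\mathcal T_{\alpha,\delta}(u):=\norm{Au-\yd}_2^2+\alpha\norm{u}_1\,.
\end{equation}
This functional is not differentiable. In order to make Newton's method applicable, Hinterer, Hubmer, and Ramlau \cite{HHR} substituted $u=N_\eps(x)$, where $N_\eps$ is a smoothed version of the componentwise signed square used in \cite{Z,RZ}, and considered
\begin{equation}\label{J}
\J(x):=\norm{AN_\eps(x)-\yd}_2^2+\alpha\norm{x}_2^2\,.
\end{equation}
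The limit case $\eps=0$ is equivalent to \eqref{tik}. The main theorem of \cite{HHR} gives subsequential convergence of the global minimizers of $\J$ to minimum-norm solutions if
\begin{equation}\label{old}
\alpha\to0\,,\qquad \eps\to0\,,\qquad \frac{\delta^2}{\alpha}\to0\,,\qquad \frac{\eps^2}{\alpha}\to0\,,\qquad\text{as}\quad\delta\to0\,.
\end{equation}

Here, we ask what is really needed for this conclusion. Our main result, Theorem~\ref{main}, shows that the first two conditions in \eqref{old} are necessary unless $y=0$, and that the last two can be replaced by a threshold condition on a number $\kappa$: the inequality $\kappa<1$ is sufficient, and $\kappa\le1$ is necessary. No injectivity, compactness, or source condition is assumed. The result includes $\eps=0$ and, to the best of our knowledge, is new in that case as well. Furthermore, for $\eps>0$, global minimality can be replaced by the verifiable condition $\|\nabla\J(x)\|_2=o(\alpha\eps)$.

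The outline is as follows. Section~\ref{s_known} collects earlier results on sparsity regularization, and Section~\ref{s_trans} shows that \eqref{J} is a convex problem in other coordinates. In Section~\ref{s_conv}, we prove the convergence criterion and evaluate it for a class of parameter choices containing all power laws. Section~\ref{s_rates} deals with convergence rates, Section~\ref{s_ex} contains examples, and Section~\ref{s_concl} summarizes the results.

\section{Sparsity Regularization}\label{s_known}

In this section, we fix some notation and describe what is known. We always assume that $y\in A(\lo)$, write $e_k$ for the unit sequences, and set
\[
m:=\min\{\norm{u}_1: Au=y\}\,,\qquad S:=\{u: Au=y\,,\ \norm{u}_1=m\}\,.
\]
Since closed $\lo$-balls are weakly compact in $\lt$, the set $S$ is nonempty and weakly compact.

The minimizers of \eqref{tik} exist, and they converge subsequentially to elements of $S$ if $\alpha\to0$ and $\delta^2/\alpha\to0$; see \cite{DDD} and \cite[Section~3.3]{SGGHL}. Conditions of this type remain the standard hypothesis in Banach space regularization, see for example the recent paper \cite{MH26}. Necessary conditions on the general setup of variational schemes are studied in \cite{LW}. For \emph{linear} methods, the convergent a-priori rules were characterized by Engl, see \cite{E} and \cite[Proposition~3.7]{EHN}. For the quadratic penalty and $\alpha\to0$, his criterion reads
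\begin{equation}\label{engl}
\delta\norm{(A^*A+\alpha I)^{-1}A^*}=\delta\,\sup_{h\ne0}\frac{\norm{Ah}_2}{\norm{\alpha h+A^*Ah}_2}\to0\,.
\end{equation}
It relies on the fact that a linear method acts separately on signal and noise. This is not true for \eqref{tik} or \eqref{J}, but we shall nevertheless obtain a counterpart of \eqref{engl}.

Convergence rates for \eqref{tik} were derived for sparse solutions in, e.g., \cite{GHS}, and for non-sparse ones in \cite{BFH,F,FG,MH}. The latter papers use variational source conditions of the form
\begin{equation}\label{vsc}
\beta\dist_1(v,S)\le\norm{v}_1-m+\varphi\left(\norm{Av-y}_2\right)\qquad\forall\,v\in\lo\,.
\end{equation}
Here, $\dist_1$ is the distance in $\lo$, $0<\beta\le1$, and $\varphi$ is continuous, concave, nondecreasing, and positive except for $\varphi(0)=0$. Condition \eqref{vsc} yields the rate $O(\varphi(\delta))$ for $\alpha\sim\delta^2/\varphi(\delta)$. Concerning its validity, Flemming and Gerth \cite{FG} proved the following

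\begin{theorem}\label{fg}
If $A$ is injective, then \eqref{vsc} holds for some $\beta$ and $\varphi$. If in addition the solution of \eqref{eq} has finite support, one can take $\varphi(t)=Ct$.
\end{theorem}

\section{Transformation Approach}\label{s_trans}

We now recall the construction of \cite{HHR}. Let $\eta_0(t):=t\abs{t}$ and, for $\eps>0$,
\[
\eta_\eps(t):=\begin{cases}\frac{1}{3\eps}t^3+\eps t\,,&\abs{t}\le\eps\,,\\ \sgn(t)\left(t^2+\frac13\eps^2\right),&\abs{t}>\eps\,.\end{cases}
\]
For $\eps\ge0$ and $x\in\lt$, put $N_\eps(x):=(\eta_\eps(x_k))_{k\in\mathbb N}$, and write $N:=N_0$. The map $N:\lt\to\lo$ is bijective with $\norm{N(x)}_1=\norm{x}_2^2$. The scalar inequalities $\frac12(a-b)^2\le\abs{\eta_0(a)-\eta_0(b)}\le(\abs a+\abs b)\abs{a-b}$ give
\begin{equation}\label{homeo}
\tfrac12\norm{x-\tilde x}_2^2\le\norm{N(x)-N(\tilde x)}_1\le\left(\norm{x}_2+\norm{\tilde x}_2\right)\norm{x-\tilde x}_2\,.
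\end{equation}
The minimum-norm solutions of $AN(x)=y$ form the set $X^\dagger:=N^{-1}(S)$. For $\alpha,\eps>0$, the functional $\J$ is differentiable and has a minimizer \cite[Proposition~4.10 and Theorem~4.11]{HHR}. The property that we want to characterize is given in the following

\begin{definition}\label{d_conv}
A \emph{parameter choice} is a pair of functions $\alpha:D\to(0,\infty)$ and $\eps:D\to[0,\infty)$ on a set $D\subset(0,\infty)$ accumulating at $0$. Given $\delta_n\in D$ with $\delta_n\to0$ and data $y_n$ with $\norm{y-y_n}_2\le\delta_n$, let $\mathcal J_n$ denote the functional \eqref{J} with data $y_n$ and parameters $\alpha_n:=\alpha(\delta_n)$, $\eps_n:=\eps(\delta_n)$. The parameter choice is \emph{convergent at $y$} if, for all such $\delta_n$ and $y_n$, every sequence of minimizers $x_n$ of $\mathcal J_n$ has a subsequence converging in $\lt$ to an element of $X^\dagger$.
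\end{definition}

In this case, all accumulation points lie in $X^\dagger$, and the whole sequence converges if $X^\dagger$ is a singleton. In this terminology, \cite[Theorem~4.12]{HHR} states that \eqref{old} implies convergence at every $y\in A(\lo)$. Its proof regards $AN_\eps$ as a perturbation of $AN$, so that $\eps$ enters like an additional noise level. We keep the operator and perturb the penalty instead. To this end, we define
\[
\phi_\eps(t):=\left(\eta_\eps^{-1}(t)\right)^2,\qquad R_\eps(u):=\sum_k\phi_\eps(u_k)\,,\qquad \omega_\eps(x):=\Big(\sum_k\min\{x_k^2,\eps^2\}\Big)^{1/2}.
\]
Note that $\omega_\eps$ is $1$-Lipschitz on $\lt$, that $\omega_\eps(x)\le\norm{x}_2$, and that $\omega_\eps(x)\to0$ as $\eps\to0$ for fixed $x$. The basic estimates are collected in the following

\begin{lemma}\label{l_pen}
For $\eps\ge0$, the function $\phi_\eps$ is even, convex, and $1$-Lipschitz. Moreover:
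\begin{enumerate}[label=(\alph*)]
\item $R_\eps(v+\eps w)\le\norm{v}_1+\norm{w}_2^2$ for all $v\in\lo$ and $w\in\lt$.
\item $R_\eps(N(x))\le\norm{x}_2^2-\frac14\omega_\eps(x)^2$ for all $x\in\lt$.
\item For every $x\in\lt$, we have $N_\eps(x)=N(x)+\eps w$ with $\norm{w}_2\le\omega_\eps(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\phi_0(t)=\abs t$, we may assume that $\eps>0$. Then $\eta_\eps$ is odd and continuously differentiable with $\eta_\eps'\ge\eps$, and
\begin{equation}\label{dphi}
\phi_\eps'(\eta_\eps(t))=\frac{2t}{\eta_\eps'(t)}=\begin{cases}\dfrac{2\eps t}{t^2+\eps^2}\,,&\abs t\le\eps\,,\\[2mm] \sgn(t)\,,&\abs t>\eps\,.\end{cases}
\end{equation}
This is nondecreasing in $t$ and has modulus at most $1$, which proves the first assertion. Since $\abs{\eta_\eps^{-1}(t)}\le\abs t/\eps$, we get $\phi_\eps(v_k+\eps w_k)\le\abs{v_k}+w_k^2$, and hence (a).

The function $t-\phi_\eps(t)$ is concave, vanishes at $0$, and equals $\eps^2/3$ for $t\ge4\eps^2/3$. For $t\ge0$, it is therefore at least $\min\{t/4,\eps^2/3\}$, which gives (b).

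Finally, $\eta_\eps(t)-t^2$ lies in $[0,\eps t]$ for $0\le t\le\eps$ and equals $\eps^2/3$ for $t>\eps$, which gives (c).
\end{proof}

Thus $N_\eps$ maps $\lt$ bijectively onto $\{u\in\lt:R_\eps(u)<\infty\}$, and
\[
\J(x)=\T(N_\eps(x))\,,\qquad\text{where}\qquad\T(u):=\norm{Au-\yd}_2^2+\alpha R_\eps(u)
\]
is convex. Two consequences are stated in the following

\begin{proposition}\label{p_opt}
Let $x\in\lt$, $u:=N_\eps(x)$, and $p:=\frac2\alpha(\yd-Au)$. If $x$ minimizes $\J$, then
\begin{equation}\label{opt}
\norm{A^*p}_\infty\le1\,,\qquad\text{and}\qquad\eps\norm{A^*p}_2\le2\,\omega_\eps(x)\,.
\end{equation}
If $\eps>0$, then for arbitrary $x,\tilde u\in\lt$ it holds that
\begin{equation}\label{graddom}
\T(u)\le\T(\tilde u)+\eps^{-1}\norm{\nabla\J(x)}_2\norm{u-\tilde u}_2\,.
\end{equation}
\end{proposition}
\begin{proof}
If $x$ is a minimizer, then $t\mapsto\T(u+te_k)$ is minimal at $0$, and so $(A^*p)_k\in\partial\phi_\eps(u_k)$. Now \eqref{opt} follows from the Lipschitz bound on $\phi_\eps$ and from \eqref{dphi}.

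For $\eps>0$, put $g_k:=\alpha\left(\phi_\eps'(u_k)-(A^*p)_k\right)$. By the chain rule, $(\nabla\J(x))_k=\eta_\eps'(x_k)g_k$, and thus $\norm{g}_2\le\eps^{-1}\|\nabla\J(x)\|_2$. By the convexity of $\phi_\eps$ and of the residual term, $g$ is a subgradient of $\T$ at $u$, which yields \eqref{graddom}.
\end{proof}

In particular, for $\eps>0$ every stationary point of $\J$ is a global minimizer. This fails for $\eps=0$, where $x=0$ is always stationary. Related results on the local minima of overparametrized reformulations of \eqref{tik} can be found in \cite{H,PP}.

\section{Convergence Analysis}\label{s_conv}

The penalty $R_\eps$ is of Huber type. Such penalties are closely related to splitting the unknown into an $\lo$-part and an $\lt$-part, as is done in mixed or multi-penalty regularization \cite{DD,GN}. This suggests working with the sum and intersection norms from interpolation theory,
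\[
\norm{h}_{(\eps)}:=\inf\left\{\norm{v}_1+\norm{w}_2:h=v+\eps w\right\},\qquad \norm{\xi}^*_{(\eps)}:=\max\left\{\norm{\xi}_\infty,\eps\norm{\xi}_2\right\},
\]
where $h,\xi\in\lt$, and where $\norm{h}_{(0)}=\norm{h}_1$ may be infinite. The first of these is nonincreasing in $\eps$, and for $0<s\le1$ it satisfies
\begin{equation}\label{cmp}
s\norm{h}_{(\eps)}\le\norm{h}_{(\eps/s)}\le\norm{h}_{(\eps)}\,,\qquad\norm{h}_2\le\max\{1,\eps\}\norm{h}_{(\eps)}\,.
\end{equation}
The set $U_\eps:=\{v+\eps w:\norm{v}_1+\norm{w}_2\le1\}$ is symmetric, convex, and weakly compact in $\lt$. Its gauge is $\norm{\cdot}_{(\eps)}$ and its support function is $\norm{\cdot}_{(\eps)}^*$. Hence, by the bipolar theorem,
\begin{equation}\label{dual}
\norm{h}_{(\eps)}=\sup\left\{\spr{\xi,h}:\xi\in\lt\,,\ \norm{\xi}^*_{(\eps)}\le1\right\}.
\end{equation}

\subsection{The convergence criterion}

The quantity which takes the place of \eqref{engl} is introduced in the following

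\begin{definition}
For $\alpha>0$, $\eps\ge0$, and $0<s\le1$, let
\[
\Lambda_s(\alpha,\eps):=\sup_{h\in\lt\setminus\{0\}}\frac{\norm{Ah}_2}{\frac\alpha2\norm{h}_{(\eps/s)}+s\norm{A^*Ah}^*_{(\eps)}}\,,
\]
where a quotient with infinite denominator is read as $0$. The \emph{noise index} of a parameter choice is
\[
\kappa:=\sup_{0<s\le1}\ \limsup_{\delta\to0}\ \delta\,\Lambda_s(\alpha(\delta),\eps(\delta))\in[0,\infty]\,.
\]
\end{definition}

The index depends only on $A$ and the parameter choice. For $\eps=0$, the denominator is simply $\frac\alpha2\norm{h}_1+s\norm{A^*Ah}_\infty$. The link with the classical condition is given by the following

\begin{lemma}\label{l_bound}
We have $\Lambda_1\le\Lambda_s\le\Lambda_1/s$ and $\Lambda_1(\alpha,\eps)\le(2\alpha)^{-1/2}$. In particular, $\kappa=0$ if and only if $\delta\Lambda_1\to0$, and this holds whenever $\delta^2/\alpha\to0$.
\end{lemma}
\begin{proof}
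The first claim follows from \eqref{cmp}. If $\norm{h}_{(\eps)}<\infty$, then \eqref{dual} gives
\[
2\alpha\norm{Ah}_2^2\le2\alpha\norm{h}_{(\eps)}\norm{A^*Ah}_{(\eps)}^*\le\left(\tfrac\alpha2\norm{h}_{(\eps)}+\norm{A^*Ah}^*_{(\eps)}\right)^2,
\]
which is the second one.
\end{proof}

A familiar device in the analysis of $\lo$-penalties is to choose $\alpha$ so large that it dominates the correlations $\|A^*(\yd-y)\|_\infty$; see, e.g., \cite{BRT,LST}. We need this only after removing from the noise a part which can be attributed to a small change of the solution. The number $\Lambda_s$ tells us when this is possible, as we see in the following

\begin{lemma}\label{l_split}
Let $z\in\lt$ and $\tau>0$ satisfy $\norm{z}_2\Lambda_s(\alpha,\eps)\le\tau$. Then there are $h,q\in\lt$ with
\[
z=Ah+\tfrac\alpha2q\,,\qquad h\in s\tau U_\eps\,,\qquad\norm{A^*q}_\infty\le\tau\,,\qquad\eps\norm{A^*q}_2\le s\tau\,.
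\]
\end{lemma}
\begin{proof}
The set $W:=\{\xi\in\lt:\norm{\xi}^*_{(\eps/s)}\le\tau\alpha/2\}$ is closed and convex. Since $U_\eps$ is weakly compact, $Z:=s\tau A^*AU_\eps+W$ is closed and convex, too. By \eqref{dual} and the definition of $\Lambda_s$, every $g\in\lt$ satisfies
\[
\spr{A^*z,g}\le\norm{z}_2\norm{Ag}_2\le\tau\left(s\norm{A^*Ag}^*_{(\eps)}+\tfrac\alpha2\norm{g}_{(\eps/s)}\right)=\sup_{\xi\in Z}\spr{\xi,g}\,.
\]
The separation theorem implies that $A^*z\in Z$. Hence, $A^*(z-Ah)\in W$ for some $h\in s\tau U_\eps$, and we take $q:=\frac2\alpha(z-Ah)$.
\end{proof}

We are now able to prove our main result.

\begin{theorem}\label{main}
Let $A:\lt\to\lt$ be bounded and linear, and let $(\alpha,\eps)$ be a parameter choice with noise index $\kappa$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha(\delta)\to0$, $\eps(\delta)\to0$, and $\kappa<1$, then the parameter choice is convergent at every $y\in A(\lo)$. If all $\eps_n$ are positive, then the conclusion of Definition~\ref{d_conv} holds even for all sequences $x_n$ with
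\begin{equation}\label{tol}
\norm{\nabla\mathcal J_n(x_n)}_2=o(\alpha_n\eps_n)\,.
\end{equation}
\item If the parameter choice is convergent at some $y\in A(\lo)$, then $\kappa\le1$. If this $y$ is nonzero, then also $\alpha(\delta)\to0$ and $\eps(\delta)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\delta_n$ and $y_n$ be as in Definition~\ref{d_conv}. If the $x_n$ are minimizers, put $\rho_n:=0$, and otherwise put $\rho_n:=\norm{\nabla\mathcal J_n(x_n)}_2/(\alpha_n\eps_n)$. Fix $\uD\in S$ and $\tau\in(\kappa,1)$. For each fixed $s$, we have $\delta_n\Lambda_s(\alpha_n,\eps_n)\le\tau$ for large $n$. Hence, there is a sequence $s_n\in(0,1]$, tending to $0$ sufficiently slowly, such that $\delta_n\Lambda_{s_n}(\alpha_n,\eps_n)\le\tau$ for large $n$. We consider only such $n$, and may assume that $\eps_n\le1$. By Lemma~\ref{l_split},
\[
y_n-y=Ah_n+\tfrac{\alpha_n}2q_n\,,\qquad h_n\in s_nU_{\eps_n}\,,\qquad\norm{A^*q_n}_\infty\le\tau\,,\qquad\eps_n\norm{A^*q_n}_2\le s_n\,.
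\]
Put $u_n:=N_{\eps_n}(x_n)$, $v_n:=N(x_n)$, and $\tilde u_n:=\uD+h_n$. Then $R_{\eps_n}(u_n)=\norm{x_n}_2^2=\norm{v_n}_1$, and Lemma~\ref{l_pen}(a) gives $R_{\eps_n}(\tilde u_n)\le m+s_n$. Since $y_n=A\tilde u_n+\frac{\alpha_n}2q_n$, we have
\[
\norm{Au_n-y_n}_2^2-\norm{A\tilde u_n-y_n}_2^2=\norm{A(u_n-\tilde u_n)}_2^2-\alpha_n\spr{A^*q_n,u_n-\tilde u_n}\,.
\]
Comparing $u_n$ with $\tilde u_n$, by minimality or by \eqref{graddom}, we therefore obtain
\[
\tfrac1{\alpha_n}\norm{A(u_n-\tilde u_n)}_2^2+\norm{v_n}_1\le m+s_n+\spr{A^*q_n,u_n-\tilde u_n}+\rho_n\norm{u_n-\tilde u_n}_2\,.
\]
By Lemma~\ref{l_pen}(c), we can write $u_n-\tilde u_n=v_n-\uD+d_n$, where $d_n=\eps_nw_n-h_n$ and $\norm{w_n}_2\le\norm{x_n}_2$. It follows from \eqref{cmp} and \eqref{dual} that
\[
\norm{d_n}_2\le\eps_n\norm{x_n}_2+s_n\,,\qquad\abs{\spr{A^*q_n,d_n}}\le s_n\norm{x_n}_2+s_n\,.
\]
As $\norm{x_n}_2\le1+\norm{v_n}_1$, we arrive at
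\begin{equation}\label{key}
\tfrac1{\alpha_n}\norm{A(u_n-\tilde u_n)}_2^2+\norm{v_n}_1\le m+\spr{A^*q_n,v_n-\uD}+o(1)\left(1+\norm{v_n}_1\right).
\end{equation}
The inner product is at most $\tau(\norm{v_n}_1+m)$. Since $\tau<1$, the sequence $v_n$ is bounded in $\lo$. Consequently, $d_n\to0$ and $A(u_n-\tilde u_n)\to0$, and thus $Av_n\to y$.

We pass to a subsequence for which $v_n$ converges weakly in $\lt$, and thus componentwise, to some $\bar v$. Then $\bar v\in\lo$ and $A\bar v=y=A\uD$, so that
\[
\spr{A^*q_n,v_n-\uD}=\spr{A^*q_n,v_n-\bar v}\le\tau\norm{v_n-\bar v}_1\,.
\]
By dominated convergence, $\norm{v_n}_1-\norm{v_n-\bar v}_1\to\norm{\bar v}_1$; this is the simplest case of the Brezis--Lieb lemma \cite{BL}. Hence, \eqref{key} yields
\[
\norm{\bar v}_1+(1-\tau)\norm{v_n-\bar v}_1\le m+o(1)\,.
\]
Since $\norm{\bar v}_1\ge m$, we conclude that $\bar v\in S$ and $\norm{v_n-\bar v}_1\to0$. By \eqref{homeo}, $x_n\to N^{-1}(\bar v)\in X^\dagger$.

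(ii) Assume first that $y\ne0$, and fix $\xD\in X^\dagger$. Let $\delta_n\to0$ in $D$, and let $x_n$ be minimizers for the exact data $y_n=y$. Convergence at $y$ implies that $\norm{x_n}_2^2\to m$. We compare with $(1-t)N(\xD)$, where $0\le t\le1$. The convexity of $R_{\eps_n}$ and Lemma~\ref{l_pen}(b) give
\[
\norm{x_n}_2^2\le\frac{t^2\norm{y}_2^2}{\alpha_n}+(1-t)\left(m-\tfrac14\omega_{\eps_n}(\xD)^2\right).
\]
For $t=0$, we get $\omega_{\eps_n}(\xD)\to0$, and thus $\eps_n\to0$ because $\xD\ne0$. For $t>0$, we get $\limsup\alpha_n\le t\norm{y}_2^2/m$, and thus $\alpha_n\to0$.

Now we also allow $y=0$, and suppose that $\kappa>1$. Then there are $s\in(0,1]$, $\delta_n\to0$, and $h_n\in\lt$ such that
\begin{equation}\label{bad}
\delta_n\norm{Ah_n}_2>\tfrac{\alpha_n}2\norm{h_n}_{(\eps_n/s)}+s\norm{A^*Ah_n}^*_{(\eps_n)}\,.
\end{equation}
Let $x_n$ be minimizers for the data $y_n:=y+\delta_nAh_n/\norm{Ah_n}_2$. Along a subsequence, $x_n$ converges to some $\xD\in X^\dagger$. Since $\xD=0$ or $\eps_n\to0$, we have
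\[
\omega_{\eps_n}(x_n)\le\norm{x_n-\xD}_2+\omega_{\eps_n}(\xD)\to0\,.
\]
Put $u_n:=N_{\eps_n}(x_n)$, $\uD:=N(\xD)$, and $p_n:=\frac2{\alpha_n}(y_n-Au_n)$. By Lemma~\ref{l_pen}(c), \eqref{homeo}, and \eqref{opt}, for large $n$ it holds that
\[
\norm{u_n-\uD}_{(\eps_n)}\le\norm{N(x_n)-\uD}_1+\omega_{\eps_n}(x_n)\le s\,,\qquad\norm{A^*p_n}^*_{(\eps_n/s)}\le1\,.
\]
On the other hand,
\[
\delta_n\norm{Ah_n}_2=\spr{y_n-y,Ah_n}=\tfrac{\alpha_n}2\spr{A^*p_n,h_n}+\spr{A^*Ah_n,u_n-\uD}\,.
\]
Estimating both inner products by \eqref{dual}, we obtain a contradiction to \eqref{bad}.
\end{proof}

Together with Lemma~\ref{l_bound}, part (i) shows that the last condition in \eqref{old} can simply be deleted. In Section~\ref{s_ex}, we show that for $\kappa=1$ convergence can depend on $y$. This borderline case disappears if the constant in the noise bound is allowed to vary, which leads to the following

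\begin{corollary}\label{c_iff}
Let $0\ne y\in A(\lo)$, and replace the noise bound in Definition~\ref{d_conv} by $\norm{y-y_n}_2\le c\,\delta_n$.
\begin{enumerate}[label=(\alph*)]
\item Convergence holds for all $c\in(0,1)$ if and only if $\alpha\to0$, $\eps\to0$, and $\kappa\le1$.
\item Convergence holds for all $c>0$ if and only if $\alpha\to0$, $\eps\to0$, and $\delta\Lambda_1(\alpha,\eps)\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{main} to the parameter choice $\delta\mapsto(\alpha(\delta/c),\eps(\delta/c))$, whose index is $c\kappa$, and use Lemma~\ref{l_bound} for (b).
\end{proof}

\begin{remark}
The condition $\eps^2/\alpha\to0$ is also superfluous for nonlinear, weakly sequentially continuous operators $A$. Indeed, comparison with $\uD\in S$ shows that minimizers satisfy $\norm{A(N_{\eps_n}(x_n))-y_n}_2^2+\alpha_n\norm{x_n}_2^2\le\delta_n^2+\alpha_nm$. Under the first three conditions in \eqref{old}, a subsequence of $x_n$ thus converges weakly to some $\bar x$. By Lemma~\ref{l_pen}(c), $N_{\eps_n}(x_n)$ converges weakly to $N(\bar x)$, and so $A(N(\bar x))=y$. Hence, $\limsup\norm{x_n}_2^2\le m\le\norm{\bar x}_2^2$, which gives $x_n\to\bar x\in X^\dagger$.
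\end{remark}

\subsection{Regular parameter choices}

Next, we study when the classical condition $\delta^2/\alpha\to0$ is needed. For $\eps=0$, the following result shows that if $A$ has infinite rank, this quotient cannot stay away from zero for all small $\delta$.

\begin{proposition}\label{p_closed}
Let $D=(0,\infty)$, let $\eps(\delta)$ be continuous, and assume that $\alpha=O(\delta^2)$ and $\kappa<\infty$. Then $A$ has closed range. If also $\eps=O(\delta)$, then $A$ has finite rank.
\end{proposition}
\begin{proof}
We may assume that $A\ne0$. Choose $M$ such that $\alpha\le M\delta^2$ for small $\delta$ and, in the second case, also $\eps\le M\delta$. Put $K:=\kappa+1$, and fix $s>0$ with
\[
\left(K+MK+(M+2)\norm A\right)\sqrt s\le\tfrac18\,.
\]
Choose $\delta_1$ such that the bounds involving $M$, as well as $\delta\Lambda_s\le K$, hold for $\delta\le\delta_1$. With $\gamma(\delta):=\eps(\delta)+\delta$, we define on $\ran A$ the seminorms
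\[
P_\delta(z):=\frac{\delta}{\sqrt s}\inf\left\{\norm{h}_{(\gamma(\delta))}:Ah=z\right\},\qquad Q_\delta(z):=\frac{\sqrt s}{\delta}\norm{A^*z}^*_{(\gamma(\delta))}\,.
\]
By \eqref{dual}, they satisfy $\abs{\spr{z,z'}}\le P_\delta(z)Q_\delta(z')$.

Let $z\in\ran A$ be a unit vector and $\delta\le\delta_1$. Lemma~\ref{l_split} with $\tau=K/\delta$ gives $z=Ah+r$, where $\norm{h}_{(\eps)}\le sK/\delta$ and $\norm{A^*r}_{(\eps)}^*\le MK\delta$. Since
\[
\norm{r}_2^2=\spr{z,r}-\spr{h,A^*r}\le\norm{r}_2+sMK^2\le\norm{r}_2+1\,,
\]
we have $\norm{r}_2\le2$, and so $\norm{A^*r}^*_{(\gamma(\delta))}\le(MK+2\norm A)\delta$. Thus, with $b:=Ah$,
\begin{equation}\label{gap}
z=b+r\,,\qquad P_\delta(b)\le\tfrac18\,,\qquad Q_\delta(r)\le\tfrac18\,.
\end{equation}

As $\gamma(\delta)/\delta\ge1$, there is a $\delta_0\le\delta_1$ such that $\gamma(\delta_0)/\delta_0\le2\gamma(\delta)/\delta$ for all $\delta\le\delta_1$. For $\delta\le\delta_0$, we then have $\delta_0^{-1}\norm{\cdot}^*_{(\gamma(\delta_0))}\le2\delta^{-1}\norm{\cdot}^*_{(\gamma(\delta))}$. Together with \eqref{dual}, this gives
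\[
Q_{\delta_0}\le2Q_\delta\,,\qquad\text{and}\qquad P_\delta\le2P_{\delta_0}\,.
\]
Now consider the function
\[
g(\delta):=\inf\left\{P_\delta(z)+Q_{\delta_0}(z):z\in\ran A\,,\ \norm{z}_2=1\right\},\qquad0<\delta\le\delta_0\,.
\]
It is finite, and it is continuous by \eqref{cmp}, because $\gamma$ is positive and continuous. Moreover, $g(\delta_0)\ge2$, since $P_{\delta_0}(z)Q_{\delta_0}(z)\ge1$ for unit vectors $z$.

We claim that $g$ omits the value $1$. Split a unit vector $z\in\ran A$ according to \eqref{gap}, as $z=b+r$ for $\delta$ and as $z=b_0+r_0$ for $\delta_0$. Then $d:=b-b_0=r_0-r$ satisfies $P_\delta(d)\le\frac38$ and $Q_{\delta_0}(d)\le\frac38$, and hence $g(\delta)\norm{d}_2\le\frac34$. On the other hand,
\[
\norm{d}_2\ge\spr{z,d}=1-\spr{z,r}-\spr{z,b_0}\ge1-\tfrac18\left(P_\delta(z)+Q_{\delta_0}(z)\right).
\]
Taking a minimizing sequence for $g(\delta)$, we find that $g(\delta)\left(1-\frac18g(\delta)\right)\le\frac34$, which proves the claim.

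By continuity, $g>1$ on $(0,\delta_0]$. Thus $\norm{Ah}_2\le\delta s^{-1/2}\norm{h}_1+Q_{\delta_0}(Ah)$ for all $h\in\lo$ and $\delta\le\delta_0$. Letting $\delta\to0$ and using the density of $\lo$ in $\lt$, we obtain
\[
\norm{z}_2\le\frac{\sqrt s}{\delta_0}\max\left\{\norm{A^*z}_\infty,\gamma(\delta_0)\norm{A^*z}_2\right\}\qquad\forall\,z\in\overline{\ran A}\,.
\]
Hence, $A^*$ is bounded below on $\overline{\ran A}$, which means that $\ran A$ is closed.

In the second case, $\sqrt s\,\gamma(\delta_0)\norm A/\delta_0\le\sqrt s\,(M+1)\norm A<1$, so the second entry of the maximum can be omitted. Then $A^*$ embeds the Hilbert space $\ran A$ isomorphically into $c_0$. Every infinite-dimensional closed subspace of $c_0$ contains an isomorphic copy of $c_0$ \cite[Proposition~2.a.2]{LT}, and is thus not reflexive. Therefore, $\ran A$ is finite-dimensional.
\end{proof}

For all power laws $\alpha=c_1\delta^a$, $\eps=c_2\delta^b$, and more generally, the criterion now takes the simple form given in the following

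\begin{theorem}\label{t_tri}
Let $D=(0,\infty)$, let $\eps(\delta)$ be continuous, and assume that $\alpha/\delta^2$ and $\eps/\delta$ have limits in $[0,\infty]$ as $\delta\to0$. Then the parameter choice is convergent at a given nonzero $y\in A(\lo)$ if and only if $\alpha\to0$, $\eps\to0$, and
\begin{enumerate}[label=(\alph*)]
\item $\delta^2/\alpha\to0$, in case $\ran A$ is not closed;
\item $\delta^2/(\alpha+\eps^2)\to0$, in case $\ran A$ is closed and infinite-dimensional.
\end{enumerate}
If $A$ has finite rank, no third condition is needed.
\end{theorem}
\begin{proof}
We always have $\Lambda_1\le(2\alpha)^{-1/2}$. If $\ran A$ is closed, then $\norm{Ah}_2\le C\norm{A^*Ah}_2$, and so $\eps\Lambda_1\le C$. If $A$ has finite rank, then $\norm{Ah}_2\le C\norm{A^*Ah}_\infty$, and so $\Lambda_1\le C$. In each case, the stated conditions give $\kappa=0$ by Lemma~\ref{l_bound}, and Theorem~\ref{main}(i) applies.

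Conversely, if the condition in (a) fails, then $\alpha=O(\delta^2)$. If the one in (b) fails, then $\alpha=O(\delta^2)$ and $\eps=O(\delta)$. In both cases, Proposition~\ref{p_closed} forces $\kappa=\infty$. Necessity thus follows from Theorem~\ref{main}(ii).
\end{proof}

\section{Convergence Rates}\label{s_rates}

Although no coupling of $\eps$ and $\alpha$ is needed for convergence, it matters for the speed of convergence. We measure the error by $E(x):=\dist_1(N(x),S)$, and note that $\dist_2(x,X^\dagger)^2\le2E(x)$ by \eqref{homeo}. Combining the usual argument for variational source conditions (see, e.g., \cite{FG}) with Lemma~\ref{l_pen}, we get the following

\begin{theorem}\label{t_rate}
Let $\alpha,\delta>0$ and $\eps\ge0$, and let $x$ minimize $\J$. If \eqref{vsc} holds, then
\begin{equation}\label{upper}
E(x)\le\frac4{3\beta}\left(\frac{2\delta^2}\alpha+\varphi(\delta)+\Big(\frac\alpha2+\frac{\norm A^2\eps^2}\beta\Big)\frac{\varphi(\delta)^2}{\delta^2}\right).
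\end{equation}
In particular, $E(x)=O(\varphi(\delta))$ if $\alpha\sim\delta^2/\varphi(\delta)$ and $\eps^2=O(\alpha)$. Furthermore, if $\yd=y$, then without any source condition it holds that
\begin{equation}\label{lower}
E(x)\ge\tfrac14\sum_k\min\big\{|\uD_k|,\eps^2\big\}\qquad\forall\,\uD\in S\,.
\end{equation}
\end{theorem}
\begin{proof}
Let $v:=N(x)$, $r:=\norm{AN_\eps(x)-\yd}_2$, $\uD\in S$, and $\Omega:=\sum_k\min\{|\uD_k|,\eps^2\}$. Minimality and Lemma~\ref{l_pen}(b) give
\begin{equation}\label{energy}
\frac{r^2}\alpha+\norm{v}_1\le\frac{\norm{y-\yd}_2^2}\alpha+m-\frac\Omega4\,.
\end{equation}
Since $E(x)\ge m-\norm{v}_1$, this proves \eqref{lower}.

For \eqref{upper}, we choose $\uD$ with $\|v-\uD\|_1=E(x)$, which is possible as $S$ is weakly compact. Then $\omega_\eps(x)^2\le E(x)+\Omega$. By Lemma~\ref{l_pen}(c), the number $t:=\norm{Av-y}_2$ is at most $r+\delta+\eps\norm A\omega_\eps(x)$. With $\lambda:=2\alpha+4\norm A^2\eps^2/\beta$, the Cauchy--Schwarz inequality yields
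\[
\frac{t^2}\lambda\le\frac{r^2+\delta^2}\alpha+\frac\beta4\left(E(x)+\Omega\right).
\]
Moreover, since $\varphi$ is concave and nondecreasing,
\[
\varphi(t)\le\varphi(\delta)+t\,\frac{\varphi(\delta)}\delta\le\varphi(\delta)+\frac{t^2}\lambda+\frac{\lambda\varphi(\delta)^2}{4\delta^2}\,.
\]
Inserting these two estimates and \eqref{energy} into \eqref{vsc}, we get
\[
\tfrac34\beta E(x)\le\frac{2\delta^2}\alpha-\frac{1-\beta}4\,\Omega+\varphi(\delta)+\frac{\lambda\varphi(\delta)^2}{4\delta^2}\,,
\]
and \eqref{upper} follows because $\beta\le1$.
\end{proof}

The coupling $\eps^2=O(\alpha)$ cannot be weakened. Let $A$ be injective, let the solution be nonzero with finite support, and let $\alpha\sim\delta$. By Theorems~\ref{fg} and \ref{t_rate}, we have $E(x)=O(\delta)$ for all admissible data \emph{if and only if} $\eps=O(\sqrt\delta)$. This allows much more smoothing than the choice $\eps\sim\delta$ used in \cite{HHR}.

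The coupling is also sharp for each rate $\delta^\nu$ with $0<\nu<1$. To see this, take $A=I$ and $\uD_k=k^{-\mu}$ with $\mu=(2-\nu)/(2-2\nu)$. For all $n\ge0$, the triangle inequality gives
\[
\|v-\uD\|_1-\norm{v}_1+m\le2\sqrt n\,\|v-\uD\|_2+2\sum_{k>n}k^{-\mu}\,.
\]
Optimizing over $n$ yields \eqref{vsc} with $\beta=1$ and $\varphi(t)=Ct^\nu$, so that $\alpha\sim\delta^{2-\nu}$. The right-hand side of \eqref{lower} is at least $c\min\{1,\eps\}^{2\nu/(2-\nu)}$ for some $c>0$. Hence, $E(x)=O(\delta^\nu)$ requires $\eps^2=O(\alpha)$.

\section{Examples}\label{s_ex}

In this section, we apply the criterion to tomography, and then show that two features of Theorem~\ref{main} cannot be improved.

\subsection{Computerized tomography}

Suppose that there are $L\ge1$ and a bounded sequence $\sigma_k>0$ such that
\[
L^{-1}\norm{(\sigma_kh_k)_k}_2\le\norm{Ah}_2\le L\norm{(\sigma_kh_k)_k}_2\qquad\forall\,h\in\lt\,,
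\]
and such that $[t,Lt]$ contains some $\sigma_k$ for every sufficiently small $t>0$. This holds for the Radon transform on a bounded planar domain in a suitable wavelet basis, with $\sigma_k=2^{-j/2}$ on level $j$; see \cite[Section~2]{MH}. Here, no regularity of the parameter choice is needed, as we see in the following

\begin{proposition}
For such an operator, an arbitrary parameter choice is convergent at a given nonzero $y\in A(\lo)$ if and only if $\alpha\to0$, $\eps\to0$, and $\delta^2/\alpha\to0$.
\end{proposition}
\begin{proof}
By Theorem~\ref{main} and Lemma~\ref{l_bound}, it remains to show that $\kappa\le1$ and $\eps\to0$ imply $\delta^2/\alpha\to0$. Fix $s\in(0,1]$. For small $\delta$, we have $\eps\le1$ and $\delta\Lambda_s\le2$, and there is a $k$ with $\delta/(4L^2s)\le\sigma_k\le\delta/(4Ls)$. We apply Lemma~\ref{l_split} with $z=Ae_k$ and $\tau=2L\sigma_k/\delta$. Then $\abs{h_k}\le\norm{h}_{(\eps)}\le s\tau\le\frac12$, and therefore
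\[
\frac{\sigma_k^2}{4L^2}\le\norm{A(e_k-h)}_2^2=\frac\alpha2\spr{A^*q,e_k-h}\le\alpha\tau=\frac{2L\alpha\sigma_k}\delta\,.
\]
It follows that $\delta^2/\alpha\le32L^5s$. Since $s$ was arbitrary, the proof is complete.
\end{proof}

\subsection{The borderline case}

Let $\sigma_k:=4^{-k^2}$, and define a compact injective operator by
\[
Ae_1:=e_1\,,\qquad Ae_k:=2^{-k}e_1+\sigma_ke_k\quad(k\ge2)\,.
\]
We take $\eps=0$, the noise levels $\delta_n:=4^n\sigma_n$ for $n\ge3$, and $\alpha_n:=2\delta_n\sigma_n$. Recall that $u$ minimizes \eqref{tik} for the data $y_n$ if and only if $y_n=Au+\frac{\alpha_n}2p$ with $A^*p\in\partial\norm{\cdot}_1(u)$. Here, $(A^*p)_1=p_1$, and $(A^*p)_k=2^{-k}p_1+\sigma_kp_k$ for $k\ge2$.

First, let $y=0$. Since $\spr{Au,p}=\norm{u}_1\ge0$, we have $\norm{Au}_2\le\delta_n$ and $\norm{p}_2\le1/\sigma_n$. As $\abs{p_1}\le1$, it follows for $k>n$ that $\abs{(A^*p)_k}<1$, and so $u_k=0$. For $2\le k<n$, we have $\abs{u_k}\le\delta_n/\sigma_k$. The first component of $Au$ now gives
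\[
\abs{u_1+2^{-n}u_n}\le\delta_n+\sum_{2\le k<n}\abs{u_k}\le\frac{2\delta_n}{\sigma_{n-1}}=8\cdot4^{-n}\,.
\]
If $u_1u_n<0$, then $p_1=-\sgn(u_n)$, and thus $1=\sgn(u_n)(A^*p)_n\le1-2^{-n}$, which is impossible. Hence, $u_1u_n\ge0$, and we obtain $\norm{u}_1=O(2^{-n})$. The parameter choice is therefore convergent at $0$.

Next, let $y=e_1$, so that $S=\{e_1\}$. The elements
\[
u:=(1-2^{-n})e_1+e_n\,,\qquad p:=e_1+(1-2^{-n})\sigma_n^{-1}e_n
\]
satisfy $A^*p\in\partial\norm{\cdot}_1(u)$. Hence, $u$ is a minimizer for the data $y_n:=Au+\frac{\alpha_n}2p$, and
\[
\norm{y_n-y}_2\le\delta_n\left(4^{-n}+\sigma_n+1-2^{-n}\right)\le\delta_n\,.
\]
Since $\norm{u-e_1}_1\ge1$, the parameter choice is not convergent at $e_1$.

By Theorem~\ref{main}, we must have $\kappa=1$, and so convergence does depend on $y$ in this case. If the same $\alpha_n$ are used for the noise levels $\delta_n/2$, then $\kappa=\frac12$. The method then converges at \emph{every} $y\in A(\lo)$, although the problem is ill-posed and $\delta^2/\alpha=4^n/8\to\infty$.

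\subsection{The stopping tolerance}

Let $Au:=(u_1+2u_2)e_1$ and $\yd=y=e_1$, so that $S=\{e_2/2\}$ and $\kappa=0$. For small $\alpha,\eps>0$, consider $x:=N_\eps^{-1}\left((1-\alpha/2)e_1\right)$. In the notation of the proof of Proposition~\ref{p_opt}, we have $p=e_1$ and $g=-2\alpha e_2$, and thus $\|\nabla\J(x)\|_2=2\alpha\eps$. However, $x\to e_1\notin X^\dagger$ as $\alpha,\eps\to0$. Hence, $o(\alpha_n\eps_n)$ in \eqref{tol} cannot be replaced by $O(\alpha_n\eps_n)$.

\section{Conclusion}\label{s_concl}

We have shown that, for vanishing $\alpha$ and $\eps$, the convergence of exact and smoothed $\lo$-regularization is decided by whether the noise index $\kappa$ lies below or above $1$. At the threshold itself, it can depend on the solution. For regular parameter choices and operators with non-closed range, the criterion reduces to the first three conditions in \eqref{old}. The fourth one is not needed for convergence, and its weaker form $\eps^2=O(\alpha)$ is the sharp requirement for preserving convergence rates. Since the transformed problem is convex in the original variable, any iteration which makes the gradient sufficiently small yields a convergent regularization method.

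{\footnotesize
\begin{thebibliography}{99}

\bibitem{BRT} P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37:1705--1732, 2009.

\bibitem{BL} H.~Brezis and E.~Lieb. A relation between pointwise convergence of functions and convergence of functionals. \emph{Proc. Amer. Math. Soc.}, 88:486--490, 1983.

\bibitem{BFH} M.~Burger, J.~Flemming, and B.~Hofmann. Convergence rates in $\ell^1$-regularization if the sparsity assumption fails. \emph{Inverse Problems}, 29:025013, 2013.

\bibitem{DDD} I.~Daubechies, M.~Defrise, and C.~De~Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. \emph{Comm. Pure Appl. Math.}, 57:1413--1457, 2004.

\bibitem{DD} C.~De~Mol and M.~Defrise. Inverse imaging with mixed penalties. Technical Report 0357, IAP Statistics Network, 2003.

\bibitem{E} H.~W. Engl. Necessary and sufficient conditions for convergence of regularization methods for solving linear operator equations of the first kind. \emph{Numer. Funct. Anal. Optim.}, 3:201--222, 1981.

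\bibitem{EHN} H.~W. Engl, M.~Hanke, and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem{F} J.~Flemming. Convergence rates for $\ell^1$-regularization without injectivity-type assumptions. \emph{Inverse Problems}, 32:095001, 2016.

\bibitem{FG} J.~Flemming and D.~Gerth. Injectivity and weak*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization. \emph{J. Inverse Ill-Posed Probl.}, 26:85--94, 2018. arXiv:1701.03460.

\bibitem{GHS} M.~Grasmair, M.~Haltmeier, and O.~Scherzer. Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization. \emph{Comm. Pure Appl. Math.}, 64:161--182, 2011.

\bibitem{GN} M.~Grasmair and V.~Naumova. Conditions on optimal support recovery in unmixing problems by means of multi-penalty regularization. arXiv:1601.01461, 2016.

\bibitem{HHR} F.~Hinterer, S.~Hubmer, and R.~Ramlau. A note on the minimization of a Tikhonov functional with $\ell^1$-penalty. arXiv:2001.02991, 2020.

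\bibitem{H} P.~D. Hoff. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. arXiv:1611.00040, 2016.

\bibitem{LT} J.~Lindenstrauss and L.~Tzafriri. \emph{Classical Banach Spaces I}. Springer, 1977.

\bibitem{LST} D.~A. Lorenz, S.~Schiffler, and D.~Trede. Beyond convergence rates: exact recovery with Tikhonov regularization with sparsity constraints. arXiv:1001.3276, 2010.

\bibitem{LW} D.~Lorenz and N.~Worliczek. Necessary conditions for variational regularization schemes. arXiv:1204.0649, 2012.

\bibitem{MH26} P.~Math\'e and B.~Hofmann. Regularization of the metric generalized inverse in Banach spaces and the dichotomy phenomenon. arXiv:2606.26730, 2026.

\bibitem{MH} P.~Miller and T.~Hohage. Maximal spaces for approximation rates in $\ell^1$-regularization. arXiv:2005.14674, 2020.

\bibitem{PP} C.~Poon and G.~Peyr\'e. Smooth bilevel programming for sparse regularization. arXiv:2106.01429, 2021.

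\bibitem{RZ} R.~Ramlau and C.~A. Zarzer. On the minimization of a Tikhonov functional with a non-convex sparsity constraint. \emph{Electron. Trans. Numer. Anal.}, 39:476--507, 2012.

\bibitem{SGGHL} O.~Scherzer, M.~Grasmair, H.~Grossauer, M.~Haltmeier, and F.~Lenzen. \emph{Variational Methods in Imaging}. Springer, 2009.

\bibitem{Z} C.~A. Zarzer. On Tikhonov regularization with non-convex sparsity constraints. \emph{Inverse Problems}, 25:025006, 2009.

\end{thebibliography}
}

\end{document}
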